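# Concavity of visibility: Did you post recently enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

A broadcaster is visible to a follower while one of her stories is among the $k$ newest in that follower's feed. Karimi, Tavakoli, Farajtabar, Song and Gomez-Rodriguez proved that her expected visibility is concave in her posting intensity, which makes the choice of posting times a convex problem. Why is it concave? We give a proof in a few lines. Once the competing stories are fixed, she is visible exactly when she has posted in a certain interval, and a Poisson process hits a fixed interval with a probability that is concave in its intensity. The proof uses no differential equations, induction, special functions or smoothing. It covers every $k$, every integrable intensity, and every competing feed that is independent of the broadcaster.

## 1 Introduction

In a feed that shows the newest stories first, each arrival pushes the older stories down. A user who can afford only a few posts must therefore time them against everything else her followers receive. Karimi et al. [6] modeled her posts as an inhomogeneous Poisson process and measured her *visibility* by the time she holds at least one of the top $k$ positions. Their main theorem says that expected visibility is concave in her intensity, both for smooth and for piecewise constant intensities [6, Theorems 3, 4 and 7, Corollary 8]. The optimality guarantees of their method rest on it.

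Their proof has four stages. They derive a system of $k$ differential equations for the top-$k$ probabilities. They verify by induction a solution involving the incomplete Gamma function. They integrate that solution by parts to expose a nonnegative combination of convex exponentials. Finally, they reach piecewise constant intensities by smooth approximation.

In this paper, we read the combination of exponentials directly off the feed. Let $\sigma_t$ be the arrival time of the $k$-th most recent story posted by *someone else*. Then a broadcaster with intensity $\lambda$ satisfies
$$
\mathbb P\{\text{visible at time }t\}
=\mathbb P\{\text{she posts in }(\sigma_t,t]\}
=1-\mathbb E\Big[e^{-\int_{\sigma_t}^t\lambda(x)\,dx}\Big].
$$
The law of $\sigma_t$ does not involve $\lambda$, so the right-hand side is concave in $\lambda$. We never need to compute that law. Of the original proof, only the convexity of an average of exponentials remains.

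**Related work.** The closest work is that of Karimi et al. [6], to whom the model, the theorem and the final convexity step are due. We know of no other proof of their theorem. For Poisson feeds, the expression they obtain after integrating by parts [6, Appendix B] is the identity above with the expectation written out. Our contribution is to derive it directly, which removes the computations that precede it there and the approximation that follows it.

The device of conditioning on the time that competitors need to displace an item comes from the analysis of least-recently-used caches. There it is the characteristic time of Che et al. [2]. In particular, Fricker et al. [3, Section 3.1] write the hit probability of an item with constant request rate $q$ as $\mathbb E[1-e^{-qT_C}]$, where $T_C$ is the time until $C$ other distinct items have been requested. Olmos et al. [8] study such caches under non-stationary requests. Our Lemma 1 is the counterpart of the formula of Fricker et al. for feeds.

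Feeds have also been studied as queues by Altman et al. [1] and Hargreaves et al. [5]. The latter give a short derivation of the top-$k$ probability $1-(\mu/(\lambda+\mu))^k$ for a broadcaster with rate $\lambda$ and competitors with rate $\mu$. That derivation concerns constant rates in steady state, whereas the choice of posting times requires rates that vary.

Finally, later work on visibility has turned to other optimization problems. Zarezade et al. [9] use stochastic optimal control to design adaptive strategies for a quadratic loss in the broadcaster's rank. Gatmiry and Gomez-Rodriguez [4] optimize a related measure over the links of the network.

## 2 Background on Poisson Processes

Fix a horizon $T>0$, and let $\mathcal L$ be the convex set of nonnegative integrable functions on $[0,T]$. It contains all smooth intensities and all piecewise constant ones. For a point process $N$, let $N(a,b]$ denote the number of its events in $(a,b]$.

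If $N$ is a Poisson process with intensity $\lambda\in\mathcal L$, then by definition $N(a,b]$ is a Poisson variable with mean $\int_a^b\lambda(x)\,dx$ (see [7]). In particular, any given instant almost surely carries no event, and
$$
\mathbb P\{N(a,b]=0\}=e^{-\int_a^b\lambda(x)\,dx}. \tag{1}
$$
The concavity proof needs no other facts about point processes.

## 3 From Competing Stories to Visibility

We first recall the model of [6] and then express visibility through a single random time.

**Representation of the feed.** Fix a broadcaster and one of her followers. The broadcaster posts according to a Poisson process $N$ with intensity $\lambda\in\mathcal L$. The other stories that the follower receives, which we call *competing stories*, arrive according to a point process $M$. This process has finitely many events in $(0,T]$, is independent of $N$, and has a law that does not depend on $\lambda$. The model of [6] is the case in which $M$ is Poisson with a given intensity $\mu\in\mathcal L$.

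The feed lists stories from newest to oldest and has at least $k\ge1$ positions. As in [6], the top $k$ positions are initially held by competing stories, to which we assign arrival time $0$. By independence, the broadcaster almost surely never posts at the arrival time of a competing story, and we discard the null event on which she does.

**Definition of visibility.** The broadcaster is *visible* at time $t$ if one of the top $k$ stories is hers. Let $f_k(t)$ be the probability of this event. For a measurable significance function $s\ge0$, her *average visibility* is
$$
\mathcal V(k)=\int_0^T f_k(t)\,s(t)\,dt. \tag{2}
$$
When $s\equiv1$, this is the expected time she spends in the top $k$. We write $f_k(t;\lambda)$ to show the dependence on the intensity.

**Computation of visibility.** Among all competing stories received by time $t$, take the $k$-th most recent, and call its arrival time $\sigma_t$. Thus $\sigma_t=0$ when $M(0,t]<k$. The time $\sigma_t$ is a function of $M$ alone, and it determines the top-$k$ probability through the following lemma (proven in Appendix A).

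**Lemma 1.** *For every $\lambda\in\mathcal L$, $k\ge 1$ and $t\in[0,T]$,*
$$
f_k(t;\lambda)=1-\mathbb E\Big[e^{-\int_{\sigma_t}^t\lambda(x)\,dx}\Big]. \tag{3}
$$

## 4 Why Visibility Is Concave

**Integrable intensities.** A functional $J$ on a convex set of functions is *concave* if
$$
J[\alpha\lambda_1+(1-\alpha)\lambda_2]\ \ge\ \alpha J[\lambda_1]+(1-\alpha)J[\lambda_2] \tag{4}
$$
for all $\lambda_1,\lambda_2$ in the set and all $0<\alpha<1$. Since the exponent in Eq. 3 is linear in $\lambda$, we obtain the main theorem (proven in Appendix B).

**Theorem 2.** *For every $k\ge1$, $t\in[0,T]$ and significance function $s$, both $f_k(t)$ and $\mathcal V(k)$ are concave functionals of $\lambda\in\mathcal L$.*

**Smooth and piecewise constant intensities.** Both classes are convex subsets of $\mathcal L$, so Theorem 2 contains Theorems 3, 4 and 7 of [6]. On a fixed partition, a piecewise constant intensity depends linearly on its values, so their Corollary 8 follows as well.

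**Corollary 3.** *Fix $0=\tau_0<\dots<\tau_p=T$ and let $\lambda(t)=\sum_{j=1}^p a_j\,\mathbb I[\tau_{j-1}\le t<\tau_j]$. Then $f_k(t)$ and $\mathcal V(k)$ are concave in $(a_1,\dots,a_p)\in[0,\infty)^p$.*

**The closed form.** Karimi et al. state their theorem for $f_k(t)$ as given by an explicit formula [6, Lemma 1]. We have not used that formula, but it also follows from Eq. 3, by one exchange of integrals (proven in Appendix C). Let $\Gamma[k,y]=\int_y^\infty z^{k-1}e^{-z}\,dz$.

**Proposition 4.** *If $M$ is Poisson with intensity $\mu\in\mathcal L$, then for every integrable $\lambda:[0,T]\to\mathbb R$,*
$$
1-\mathbb E\Big[e^{-\int_{\sigma_t}^t\lambda(x)\,dx}\Big]
=\int_0^t\lambda(\tau)\,e^{-\int_\tau^t\lambda(x)\,dx}\,
\frac{\Gamma\big[k,\int_\tau^t\mu(x)\,dx\big]}{(k-1)!}\,d\tau. \tag{5}
$$
*In particular, the right-hand side equals $f_k(t;\lambda)$ for $\lambda\in\mathcal L$.*

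The Gamma factor in Eq. 5 is simply the distribution function of $\sigma_t$. Note also that Appendix B shows the left-hand side to be concave without using the sign of $\lambda$. The closed form is therefore concave on the whole space of smooth functions, including those that take negative values.

## 5 Consequences for Visibility Shaping

Suppose the broadcaster has $m$ followers, with integrable significance functions and average visibilities $\mathcal V_1(k),\dots,\mathcal V_m(k)$. Given a budget $C$ and a utility $U$ that is concave and nondecreasing in each coordinate, the shaping problem of [6] is
$$
\underset{\lambda\in\mathcal L}{\text{maximize}}\quad U\big(\mathcal V_1(k),\dots,\mathcal V_m(k)\big)
\qquad\text{subject to}\quad\int_0^T\lambda(t)\,dt\le C.
$$
The feasible set is convex. By Theorem 2, the objective is a nondecreasing concave function of concave functionals, and is therefore concave. This covers the two utilities considered in [6]: the sum of all the visibilities, and the sum of the $n$ smallest, which is the minimum of the sums over all sets of $n$ followers.

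Since $M$ need not be Poisson, the problem is also convex when the competing stories are a fixed recorded trace, or a Hawkes process that the broadcaster does not excite. The competing stories of different followers may depend on one another arbitrarily.

## 6 Conclusions

We have proved the concavity theorem of Karimi et al. by observing that a broadcaster is visible exactly when she has posted since the $k$-th most recent competing story. Neither the distribution of the competing stories nor the smoothness of the intensities plays a role. The argument does require her posts to be Poisson and independent of the competing stories. It therefore does not address broadcasters who adapt to the feed, as in [9], or competitors who react to her posts.

## A Proof of Lemma 1

If the broadcaster posts in $(\sigma_t,t]$, then the only stories above her latest one are competing stories newer than $\sigma_t$. There are at most $k-1$ of these, so she is visible. If she does not post in $(\sigma_t,t]$, then the $k$ most recent competing stories are newer than any story of hers, so she is not visible. Hence
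$$
1-f_k(t;\lambda)=\mathbb P\{N(\sigma_t,t]=0\}.
$$
Since $\sigma_t$ is independent of $N$, conditioning on $\sigma_t$ and applying Eq. 1 gives Eq. 3. ∎

## B Proof of Theorem 2

For each fixed $a\in[0,t]$, the functional $\lambda\mapsto1-e^{-\int_a^t\lambda(x)\,dx}$ satisfies Eq. 4, because it is the concave function $y\mapsto 1-e^{-y}$ composed with a linear map. Average this inequality over $a$ distributed as $\sigma_t$, whose law does not depend on $\lambda$. By Lemma 1, the result is Eq. 4 for $f_k(t)$. Multiplying by $s(t)\ge0$ and integrating over $[0,T]$ gives Eq. 4 for $\mathcal V(k)$. ∎

## C Proof of Proposition 4

The function $\tau\mapsto e^{-\int_\tau^t\lambda(x)\,dx}$ is absolutely continuous. Integrating its derivative from $\sigma_t$ to $t$ gives
$$
1-e^{-\int_{\sigma_t}^t\lambda(x)\,dx}
=\int_0^t\lambda(\tau)\,e^{-\int_\tau^t\lambda(x)\,dx}\;\mathbb I[\sigma_t\le\tau]\,d\tau.
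$$
The integrand is bounded in absolute value by the integrable function $|\lambda(\tau)|\,e^{\|\lambda\|_1}$. By Fubini's theorem, taking expectations replaces the indicator by $\mathbb P\{\sigma_t\le\tau\}$.

Now $\sigma_t\le\tau$ holds exactly when $M(\tau,t]<k$, and $M(\tau,t]$ is a Poisson variable with mean $y=\int_\tau^t\mu(x)\,dx$. Therefore
$$
\mathbb P\{\sigma_t\le\tau\}
=e^{-y}\sum_{i=0}^{k-1}\frac{y^i}{i!}
=\frac{1}{(k-1)!}\int_0^\infty(y+z)^{k-1}e^{-(y+z)}\,dz
=\frac{\Gamma[k,y]}{(k-1)!},
$$
where the middle equality follows from the binomial theorem and $\int_0^\infty z^je^{-z}\,dz=j!$. This proves Eq. 5, and the last assertion follows from Lemma 1. ∎
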